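# Horizon-Free Imitation under Misspecification via Clipped Next-Token Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

We study imitation learning and autoregressive modeling over a horizon $H$ when the expert lies outside the model class. Existing methods based on next-token losses multiply the best squared Hellinger error in the class by a factor of order $H$, even when they are given the expert's next-token probabilities. We show that with these probabilities the factor can be made constant, for every finite class and under arbitrary unknown dynamics. Our method minimizes $2K-1$ adaptively clipped next-token losses and predicts with a median of the minimizers. Its approximation factor is $O(H^{1/K})$, which is constant for $K=\lceil\log H\rceil$. For explicitly listed classes without parameter sharing, it runs in near-linear time. We also prove two unconditional lower bounds for learners that access the class through next-token optimization. The factor $H^{1/K}$ is optimal for every ensemble size. If a stochastic expert reveals only sampled actions, a factor $\Omega(H)$ is unavoidable, even with improper predictions and online interaction.

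## 1 Introduction

Sequence models and imitation policies are usually trained one step at a time, but they are judged on whole trajectories. Small errors at individual steps can therefore compound [RB10]. If the model class contains the expert, maximum likelihood avoids any explicit dependence on the horizon [FBM24]. The situation changes when the class is slightly misspecified.

Consider an episodic process with horizon $H\ge2$, a countable state space, a finite action set $\mathcal A$, and unknown dynamics. A policy $\pi$ maps each state, which includes its step index, to a distribution in $\Delta(\mathcal A)$. It induces a law $P^\pi$ on trajectories $(s_1,a_1,\dots,s_H,a_H)$. In autoregressive modeling, $s_h$ consists of a prompt and the first $h-1$ tokens. For an arbitrary expert $\pi^\star$ and a finite class $\Pi$, define
$$
d^2(P,Q)=1-\sum_z\sqrt{P(z)Q(z)},\qquad \mathrm{err}(\pi)=d^2(P^\pi,P^{\pi^\star}),\qquad \mathrm{opt}=\min_{\pi\in\Pi}\mathrm{err}(\pi).
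$$
A learner has *approximation factor* $C$ if its error is at most $C\cdot\mathrm{opt}$ plus a vanishing statistical term.

Rohatgi et al. [RBH+25] showed that $C=O(1)$ is statistically possible. Their estimator searches $\Pi$ under a trajectory-level objective. Direct enumeration takes time exponential in $H$ even when the class offers just two choices at each step. Their next-token methods attain $C=\tilde O(H)$, and the factor remains linear when the expert's probabilities are observed. They also proved that $C=\Omega(H)$ for a family of learners that fit the steps in order.

To study next-token training without that last restriction, we use the following model.

**Definition 1.1 (Token oracle).** A call to the token oracle of $\Pi$ specifies finitely many states $s_j$ and losses $\ell_j:\Delta(\mathcal A)\to\mathbb R$. The oracle returns a policy in $\Pi$ that minimizes $\sum_j\ell_j(\pi(s_j))$. Ties are broken by a fixed ordering of $\Pi$.

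Behavior cloning, distillation [HVD15], and their reweighted variants all minimize objectives of this form. Such an objective does not record which errors occur together. It gives the same average score to a policy that is entirely wrong on a $1/H$ fraction of trajectories and to one that makes a single mistake on every trajectory. This leads to the question:

> *Can next-token optimization achieve an approximation factor independent of the horizon, and what access to the expert does this require?*

We answer both parts in the model of Definition 1.1. Table 1 compares the guarantees.

- **A constant factor.** Given the expert's next-token probabilities on the training trajectories, $O(\log H)$ oracle calls suffice for $C=O(1)$. We need no lower bound on probabilities and no mixing or moment condition.
- **Near-linear time.** If the class lists its candidates separately for each step, the oracle is a linear scan.
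- **The optimal ensemble size.** With $2K-1$ policies we obtain $C=O(H^{1/K})$. No oracle-efficient learner that combines at most $2K$ policies improves this by more than a constant.
- **Sampled actions do not suffice.** With only sampled actions from a stochastic expert, every oracle-efficient learner has $C=\Omega(H)$.

| Method | Supervision | Computation or output | Factor $C$ |
|---|---|---|---|
| $\rho$-estimator [RBH+25] | actions | trajectory-level search | $O(1)$ |
| Robust next-token methods [RBH+25] | actions or probabilities | token-level objectives | $\tilde O(H)$ |
| **Algorithm 1** | probabilities | $2K-1$ calls | $O(H^{1/K})$ |
| **Algorithm 1** | probabilities | $O(\log H)$ calls | $O(1)$ |
| **Lower bound** | probabilities | at most $2K$ policies combined | $\Omega(H^{1/K})$ |
| **Lower bound** | actions | arbitrary output | $\Omega(H)$ |

*Table 1. Approximation factors in squared Hellinger distance. Both lower bounds allow $\exp(\Omega(H^{-4}\log|\Pi|))$ adaptive oracle calls.*

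## 2 Related Work

**Error amplification.** The closest work is [RBH+25], whose constant-factor result uses the $\rho$-estimator of [BBS17]. That paper also proves conditional hardness for autoregressive linear models learned from samples. Jiang et al. [JZLC26] study polynomial-time proper learning of a parametric autoregressive family and obtain square-root amplification. Xu et al. [XYZ26] study joint KL divergence, a different benchmark in which rare trajectories can carry unbounded loss. Our results concern arbitrary finite classes and separate the effects of supervision and of properness.

**Boosting and aggregation.** In adversarially robust classification, Feige et al. [FMS15] run multiplicative weights over the perturbations of each example and call an empirical risk minimizer. Majority votes and oracle complexity in that setting are studied in [MHS20, ABMS24]. Treating the states of a trajectory as perturbations, these ideas already give a constant factor for deterministic policies.

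We borrow their use of a separate weight vector for each example. For stochastic policies, a trajectory can be spoiled either by one large error or by many tiny ones. We handle both cases by using the weights as *clipping levels*. Boosting with medians appears in [Kég03], and the metric median we use is from [NY83, HS16]. Lower bounds against optimization oracles were developed for online learning in [HK16].

**Notation.** We write $a\wedge b=\min\{a,b\}$, and $a\lesssim b$ if $a\le Cb$ for a universal constant $C$. Logarithms are natural. The function $d$ is a metric with values in $[0,1]$. The median of $2K-1$ numbers is their $K$-th smallest value.

## 3 Overview of Our Approach

We first express trajectory error through next-token distances. Define
$$
L(\pi)=\mathbb E_{\pi^\star}\Big[1\wedge\sum_{h=1}^H d^2\big(\pi(s_h),\pi^\star(s_h)\big)\Big].
$$

**Proposition 3.1 (Truncated Hellinger sum).** For every policy $\pi$,
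$$
\tfrac1{10}L(\pi)\le\mathrm{err}(\pi)\le21L(\pi).
$$

Equivalences of this kind are known from the theory of Hellinger processes [JS03], and a version is used in [RBH+25]. Section 6.1 gives a short proof.

The truncation at $1$ couples the steps, so $L$ is not a token-level objective. However, for nonnegative costs $c_h$ and any probability vector $\rho$ on $[H]$,
$$
\sum_h(c_h\wedge\rho_h)\le1\wedge\sum_hc_h. \tag{1}
$$
The left side is a valid oracle objective. With uniform $\rho$, it can understate the right side by a factor $H$. We therefore adapt $\rho$ separately on each trajectory.

The input consists of $n$ i.i.d. labeled expert trajectories. State $s_{i,h}$ carries a label $p_{i,h}\in\Delta(\mathcal A)$. The labels are *exact* if $p_{i,h}=\pi^\star(s_{i,h})$.

**Algorithm 1: Imitation via clipped next-token prediction**

*Input:* the labeled trajectories and an integer $K\ge1$.

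1. **Initialization.** Set $T=2K-1$, $B=e^2H^{1/K}$, and $w_{i,h}=1/H$.
2. **Training.** For $t=1,\dots,T$:
   - Set $\rho_{i,h}=w_{i,h}/\sum_{h'}w_{i,h'}$.
   - Call the oracle to obtain
   $$\pi_t\in\arg\min_{\pi\in\Pi}\sum_{i,h}\Big(d^2\big(\pi(s_{i,h}),p_{i,h}\big)\wedge\rho_{i,h}\Big).$$
   - Multiply $w_{i,h}$ by $B$ whenever $d^2(\pi_t(s_{i,h}),p_{i,h})>\rho_{i,h}$. We then say that the token is *clipped* in round $t$.
3. **Prediction.** At state $s$, output $\hat\pi(s)=\pi_t(s)$, where $t$ is the first index minimizing $\operatorname{median}_{t'}d(\pi_t(s),\pi_{t'}(s))$.

Each $\pi_t$ may have large trajectory error. The guarantee is for their median, which generally lies outside $\Pi$.

## 4 Main Result

### 4.1 Removing the Horizon with Soft Labels

To cover inexact labels, define the label error
$$
\nu=\mathbb E\Big[1\wedge\sum_hd^2\big(p_h,\pi^\star(s_h)\big)\Big].
$$

**Theorem 4.1 (Guarantee for Algorithm 1).** Fix any dynamics, expert, finite class $\Pi$, and $K\ge1$. With probability at least $1-\delta$, Algorithm 1 satisfies
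$$
\mathrm{err}(\hat\pi)\lesssim H^{1/K}\Big(\mathrm{opt}+\nu+\frac{\log(2/\delta)}n\Big)+\frac{K\log|\Pi|}n .
$$

**Corollary 4.2 (Constant approximation factor).** Let $K=\lceil\log H\rceil$. With exact labels, with probability at least $1-\delta$,
$$
\mathrm{err}(\hat\pi)\lesssim\mathrm{opt}+\frac{\log H\cdot\log|\Pi|+\log(2/\delta)}n. \tag{2}
$$
Moreover:

- **Deterministic policies.** If $\pi^\star$ is deterministic, or every policy in $\Pi$ is deterministic, then (2) holds using only the observed actions.
- **Repeated queries.** If the learner can draw $m$ fresh expert actions at each training state, then (2) holds with an additional term $H|\mathcal A|/m$.
- **Running time.** Suppose $\Pi=\Pi_1\times\dots\times\Pi_H$, where each $\Pi_h$ lists at most $S$ rules that can be evaluated in $O(|\mathcal A|)$ time. Then training takes $O(nHS|\mathcal A|\log H)$ operations.

**Comparison to the existing results.** Under the same access to probabilities, (2) improves the factor of [RBH+25] from order $H$ to a constant. It matches the guarantee of the trajectory-level $\rho$-estimator, apart from a factor $\log H$ in the statistical term.

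For example, consider Bayesian networks on $H$ ordered binary variables, each with at most $k$ unknown parents. By Proposition 3.1, rounding their conditional probabilities to multiples of $1/n$ costs $O(H/n)$ in squared Hellinger distance. The oracle enumerates parent sets and optimizes each table entry separately. Thus, from exactly labeled samples of any distribution, we obtain error $O(\mathrm{opt})+\tilde O(2^kH/n)$ in time $\mathrm{poly}(n,H^k)$.

### 4.2 Necessity of Ensembles and Soft Labels

In the lower bounds, the learner knows the dynamics and $|\Pi|$ and has unlimited computation. It accesses $\Pi$ only through the token oracle, which reveals each returned policy in full.

A learner has *ensemble size at most $T$* if it selects at most $T$ returned policies, in any way, and outputs a fixed function of those policies, its data, and its random coins. This includes every learner that makes at most $T$ calls.

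**Theorem 4.3 (Optimality of the ensemble size).** Let $K,n,q\ge1$ and $H\ge2^K$. Consider a learner that uses $n$ exactly labeled trajectories, makes at most $q$ calls, and has ensemble size at most $2K$. There is an autoregressive instance with two actions, a deterministic expert, and a deterministic class, such that
$$
\log|\Pi|\lesssim H^4\log(2q),\qquad\mathrm{opt}\le2H^{-1/K},\qquad\Pr\big(\mathrm{err}(\hat\pi)\ge\tfrac1{10}\big)\ge0.9.
$$

For the next result, an *episode* is either an expert trajectory without labels, or an online episode as in DAgger [RGB11]. In an online episode the initial state is drawn afresh, the learner chooses the actions, and it observes one sampled expert action at each visited state.

**Theorem 4.4 (Barrier for sampled actions).** Let $H\ge2$ and $n,q\ge1$. Consider a learner that uses $n$ episodes, makes at most $q$ calls, and outputs an arbitrary policy. There is an autoregressive instance with two actions, in which every policy of $\Pi$ has all probabilities in $[1/4,3/4]$, such that
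$$
\log|\Pi|\lesssim H^4\log(2q),\qquad\mathrm{opt}\le1/H,\qquad\Pr\big(\mathrm{err}(\hat\pi)\ge\tfrac1{50}\big)\ge0.9.
$$

**Comparison to the existing lower bounds.** The barrier in [RBH+25] concerns learners whose choice at step $h$ does not use the expert's behavior at later steps. Algorithm 1 escapes it because normalizing the clipping levels couples all steps of a trajectory. Our lower bounds allow such coupling, as well as arbitrary token losses and adaptive calls. In exchange, they apply to classes accessed through an oracle. The size of the hard class does not depend on $n$, so more samples do not help.

## 5 Proof Sketch

For the upper bound, fix one trajectory. Its total weight grows quickly only when its clipped loss is large. If the cumulative clipped loss is large, it pays for losing that trajectory entirely. Otherwise, no token is clipped too often, because each clipping multiplies its weight by $B$. Each token then has many unclipped rounds whose error is at least its median error, and those rounds pay for the median. By (1), the average clipped loss in every round is at most the empirical truncated loss of the best policy.

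For the lower bounds, we hide a good policy among decoys. The decoys have the same distribution as the good policy at each token, but their tokens are independent. For any fixed additive objective, some decoy scores at least as well as the good policy with high probability. The learner therefore sees only decoys. In Theorem 4.3 the decoys are noisy copies of the expert, and too few copies leave ties. In Theorem 4.4 a small set of exceptional prompts cancels the token-level evidence for the good policy, so the decoys can be independent of the expert.

## 6 Proofs

Section 6.1 collects preliminary facts. Sections 6.2 and 6.3 prove the upper bounds. Section 6.4 proves the hiding lemma, which Sections 6.5 and 6.6 apply.

### 6.1 Preliminaries

**Lemma 6.1 (Metric median [NY83, HS16]).** For every state $s$ and $p\in\Delta(\mathcal A)$,
$$
d^2(\hat\pi(s),p)\le9\operatorname{median}_t d^2(\pi_t(s),p).
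$$

*Proof.* Let $r=\operatorname{median}_t d(\pi_t(s),p)$. At least $K$ predictions lie within $r$ of $p$, and each of them has median distance at most $2r$ to the predictions. Hence at least $K$ predictions lie within $2r$ of $\hat\pi(s)$. Two $K$-element subsets of $[2K-1]$ intersect, so $d(\hat\pi(s),p)\le3r$. ∎

**Lemma 6.2 (Chernoff bounds).** Let $\bar X$ be the average of $n$ i.i.d. variables in $[0,1]$ with mean $\mu$. Each of the inequalities $\mu\le2\bar X+2u/n$ and $\bar X\le2\mu+u/n$ fails with probability at most $e^{-u}$.

*Proof.* Convexity gives $\mathbb Ee^{-X}\le e^{-\mu/2}$ and $\mathbb Ee^X\le e^{2\mu}$. Apply Markov's inequality to $e^{\mp n\bar X}$. ∎

*Proof of Proposition 3.1.* All expectations are under $P^{\pi^\star}$. Write $L=L(\pi)$ and
$$
c_h=d^2(\pi(s_h),\pi^\star(s_h)),\quad A_h=\sum_{t\le h}c_t,\quad R_h=\sqrt{\frac{\pi(a_h\mid s_h)}{\pi^\star(a_h\mid s_h)}},\quad Z_h=\prod_{t\le h}R_t,
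$$
with $Z_0=1$. Given the history up to $s_h$, the variable $R_h$ has mean $1-c_h$ and second moment at most $1$.

Let $I_1\ge\dots\ge I_H$ be indicators, with $I_h$ determined by the history up to $s_h$, and let $Y=\prod_{h:I_h=1}R_h$. Successive conditioning gives $\mathbb EY^2\le1$ and the first identity below, and the second bound follows:
$$
1-\mathbb EY=\mathbb E\sum_hI_hZ_{h-1}c_h,\qquad\mathbb E(Y-1)^2\le2(1-\mathbb EY). \tag{3}
$$
Taking all $I_h=1$ yields
$$
\mathrm{err}(\pi)=1-\mathbb EZ_H=\mathbb E\sum_hZ_{h-1}c_h.
$$
Let $\mathcal E$ be the event that $|Z_h-1|>1/2$ for some $h$.

*Lower bound.* Take $I_h=\mathbb 1\{|Z_t-1|\le1/2\text{ for all }t<h\}$. On $\mathcal E$ we have $|Y-1|>1/2$, so (3) gives $\Pr(\mathcal E)\le8\,\mathrm{err}(\pi)$. Outside $\mathcal E$ we have $A_H\le2\sum_hZ_{h-1}c_h$. Hence $L\le10\,\mathrm{err}(\pi)$.

*Upper bound.* Take $I_h=\mathbb 1\{A_h\le1\text{ and }|Z_t-1|\le1/2\text{ for all }t<h\}$. Since $\sum_hI_hc_h\le1\wedge A_H$, (3) gives
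$$
1-\mathbb EY\le\tfrac32L,\qquad\mathbb E(Y-1)^2\le3L.
$$
Let $\mathcal G=\mathcal E^c\cap\{A_H\le1\}$. On $\mathcal G$ we have $Y=Z_H$. On $\mathcal G^c$, either $A_H>1$ or $|Y-1|>1/2$, so $\Pr(\mathcal G^c)\le L+12L$. By Cauchy–Schwarz,
$$
\mathrm{err}(\pi)\le1-\mathbb EY+\mathbb E[Y\mathbb 1_{\mathcal G^c}]\le\tfrac32L+13L+\sqrt{3L\cdot13L}\le21L.\qquad∎
$$

### 6.2 Proof of Theorem 4.1

The main step is a deterministic statement about one training trajectory. We suppress its index $i$. Let $c_{t,h}=d^2(\pi_t(s_h),p_h)$, let $\rho_{t,h}$ be the clipping level in round $t$, and set
$$
g_t=\sum_h(c_{t,h}\wedge\rho_{t,h}),\qquad G=\sum_{t=1}^Tg_t,\qquad\bar c_h=\operatorname{median}_tc_{t,h}.
$$

**Lemma 6.3 (Clipped losses control the median).** We have $1\wedge\sum_h\bar c_h\le BG/K$.

*Proof.* If $BG\ge K$, there is nothing to prove. Assume $BG<K$.

The total weight $\sum_hw_h$ starts at $1$. In round $t$ it is multiplied by
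$$
1+(B-1)\sum_{h\text{ clipped}}\rho_{t,h}\le1+Bg_t\le e^{Bg_t}.
$$
If token $h$ is clipped $k_h$ times, its final weight therefore satisfies $B^{k_h}/H\le e^{BG}\le e^K$. Since $\log H=K(\log B-2)$, this gives $k_h\log B\le K\log B-K$, that is,
$$
K-k_h\ge K/\log B.
$$
At least $K$ rounds have $c_{t,h}\ge\bar c_h$. In at least $K-k_h$ of them the token is not clipped, and it then contributes at least $\bar c_h$ to $G$. Summing over $h$,
$$
G\ge\frac K{\log B}\sum_h\bar c_h.
$$
The claim follows from $\log B\le B$. ∎

Now define the population loss with respect to the labels,
$$
\tilde L(\pi)=\mathbb E\Big[1\wedge\sum_hd^2(\pi(s_h),p_h)\Big],
$$
and let $\hat L$ be its empirical version. The triangle inequality for $d$ gives
$$
\tilde L(\pi)\le2L(\pi)+2\nu,\qquad L(\pi)\le2\tilde L(\pi)+2\nu. \tag{4}
$$

**Optimization.** Let $\pi^\circ\in\Pi$ attain $\mathrm{opt}$. By the optimality of $\pi_t$ and (1), the average of $g_t$ over the training trajectories is at most $\hat L(\pi^\circ)$ in every round. Lemmas 6.1 and 6.3 then give
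$$
\hat L(\hat\pi)\le\frac{9BT}K\hat L(\pi^\circ)\le18B\,\hat L(\pi^\circ). \tag{5}
$$

**Generalization.** The policy $\hat\pi$ belongs to a fixed class of at most $|\Pi|^T$ medians. By Lemma 6.2 and a union bound, with probability at least $1-\delta$,
$$
\tilde L(\hat\pi)\le2\hat L(\hat\pi)+\frac{2T\log|\Pi|+2\log(2/\delta)}n,\qquad\hat L(\pi^\circ)\le2\tilde L(\pi^\circ)+\frac{\log(2/\delta)}n. \tag{6}
$$

**Combining the bounds.** Proposition 3.1 and (4) give
$$
\mathrm{err}(\hat\pi)\le42\big(\tilde L(\hat\pi)+\nu\big),\qquad\tilde L(\pi^\circ)\le20\,\mathrm{opt}+2\nu.
$$
Substituting (5), (6), and $B=e^2H^{1/K}$ proves the theorem. ∎

### 6.3 Proof of Corollary 4.2

For $K=\lceil\log H\rceil$ we have $H^{1/K}\le e$. Exact labels have $\nu=0$, which gives (2).

For deterministic policies, let $p_h$ be the point mass at $a_h$. If the expert is deterministic, then $\nu=0$. If $\pi^\circ$ is deterministic, then $u=\tilde L(\pi^\circ)$ is the probability that an expert trajectory disagrees with $\pi^\circ$ somewhere. The law $P^{\pi^\circ}$ is supported on trajectories with no disagreement, so Cauchy–Schwarz gives $\mathrm{opt}\ge1-\sqrt{1-u}\ge u/2$. Consequently,
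$$
\nu\le2\tilde L(\pi^\circ)+2L(\pi^\circ)\le24\,\mathrm{opt}.
$$

For repeated queries, let $p_h$ be the empirical distribution of the $m$ actions. Then $\mathbb E\,d^2(p_h,\pi^\star(s_h))\le\mathbb E\,\chi^2(p_h\|\pi^\star(s_h))\le|\mathcal A|/m$, so $\nu\le H|\mathcal A|/m$.

For a product class, each oracle objective separates over $h$. Each part is minimized by scanning $\Pi_h$, at cost $O(nS|\mathcal A|)$. ∎

### 6.4 Hiding a Policy from the Token Oracle

Both hard instances have actions $\{\pm1\}$ and a prompt $x$ drawn uniformly from $[N]$. A table $V\in[-1,1]^{N\times H}$ defines the policy
$$
\pi_V(a\mid x,a_1,\dots,a_{h-1})=\frac{1+aV_{x,h}}2.
$$
We identify tables with their policies. On a class of tables, any oracle call maximizes a function of the form
$$
F(V)=\sum_{j\in[N]\times[H]}f_j(V_j). \tag{7}
$$

Call a pair of random tables $(V^\star,V)$ *matched* if:

- the entries of $V$ are independent, and every value in the support of each entry has probability at least $p:=1/(2H)$;
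- the rows of $V^\star$ are independent, and each entry of $V^\star$ has the same law as the corresponding entry of $V$.

Entries within a row of $V^\star$ may be arbitrarily dependent.

**Lemma 6.4 (Tail comparison).** Let $(V^\star,V)$ be matched, let $F$ have the form (7), and let $u\ge1$. There is a threshold $\tau$ such that
$$
\Pr(F(V^\star)>\tau)\le e^{-u},\qquad\Pr(F(V)\ge\tau)\ge\tfrac14e^{-96H^4u}.
$$

*Proof.* For $\lambda\ge0$, define
$$
\Lambda(\lambda)=\log\mathbb Ee^{\lambda F(V)},\qquad\Gamma(\lambda)=\Lambda(2\lambda)-2\Lambda(\lambda).
$$
We first show that
$$
\Gamma(2\lambda)\le32H^3\,\Gamma(\lambda). \tag{8}
$$
Let $b_j$ be the maximum of $f_j$ on the support of $V_j$, and let $r_j$ be the difference between this maximum and the minimum. Set $W_j=e^{\lambda(f_j(V_j)-b_j)}$ and $\gamma_j(\lambda)=1-e^{-\lambda r_j}$. By independence, $\Gamma=\sum_j\Gamma_j$, where
$$
\Gamma_j(\lambda)=\log\Big(1+\frac{\operatorname{Var}W_j}{(\mathbb EW_j)^2}\Big).
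$$
The variable $W_j$ lies in $[1-\gamma_j,1]$ and takes each endpoint with probability at least $p$. Hence $p\le\mathbb EW_j\le1$ and $p\gamma_j^2/2\le\operatorname{Var}W_j\le\gamma_j^2/4$. It follows that
$$
\frac{p\,\gamma_j(\lambda)^2}4\le\Gamma_j(\lambda)\le\frac{\gamma_j(\lambda)^2}{4p^2}.
$$
Since $\gamma_j(2\lambda)\le2\gamma_j(\lambda)$, we obtain $\Gamma_j(2\lambda)\le4p^{-3}\Gamma_j(\lambda)$, which proves (8).

The function $\Gamma$ is continuous and $\Gamma(0)=0$, so one of the following cases holds.

*Case 1: $\Gamma(\lambda)<2Hu+\log2$ for all $\lambda$.* Take $\tau=\sum_jb_j$. Then $F(V^\star)\le\tau$ almost surely. As $\lambda\to\infty$, $\Gamma(\lambda)$ tends to $-\log\Pr(F(V)=\tau)$. Hence $\Pr(F(V)=\tau)\ge e^{-3Hu}$.

*Case 2: $\Gamma(\lambda)=2Hu+\log2$ for some $\lambda>0$.* Take $\tau=(\Lambda(2\lambda)-\log2)/(2\lambda)$. We use independence across rows and Hölder's inequality within each row, as in [Jan04], to get
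$$
\mathbb Ee^{\lambda F(V^\star)/H}\le\prod_j\big(\mathbb Ee^{\lambda f_j(V_j)}\big)^{1/H}=e^{\Lambda(\lambda)/H}.
$$
By Markov's inequality,
$$
\Pr(F(V^\star)>\tau)\le\exp\Big(\frac{\Lambda(\lambda)-\lambda\tau}H\Big)=\exp\Big(-\frac{\Gamma(\lambda)-\log2}{2H}\Big)=e^{-u}.
$$
The Paley–Zygmund inequality applied to $e^{2\lambda F(V)}$ gives
$$
\Pr(F(V)\ge\tau)=\Pr\Big(e^{2\lambda F(V)}\ge\tfrac12\mathbb Ee^{2\lambda F(V)}\Big)\ge\tfrac14e^{-\Gamma(2\lambda)}.
$$
Finally, (8) and $\Gamma(\lambda)\le3Hu$ give $\Gamma(2\lambda)\le96H^4u$. ∎

**Lemma 6.5 (Hiding lemma).** For every $q\ge1$ there is an integer $M\ge H$, independent of $N$ and with $\log M\lesssim H^4\log(2q)$, for which the following holds. Let $(V^\star,V)$ be matched. Let $\Pi_0$ be a list of $M$ independent copies of $V$, called *decoys*, independent of $V^\star$. Form $\Pi$ by inserting $V^\star$ at a uniformly random position. Then a deterministic algorithm making at most $q$ calls receives the same answers from $\Pi$ as from $\Pi_0$, with probability at least $0.98$.

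*Proof.* Let $u=\log(200q)$, $M_0=\lceil4ue^{96H^4u}\rceil$, and $M=100M_0$. With probability at least $0.99$, the table $V^\star$ is inserted after the first $M_0$ decoys. Call this event $\mathcal I$.

Adaptive queries depend on the decoys already returned. To handle this, we prove a bound that holds for all queries simultaneously, after fixing the list of earlier answers.

Run the algorithm on $\Pi_0$. Its $k$-th query is determined by the tables returned by the first $k-1$ calls. So each query has the form $F_\sigma$, where $\sigma$ is a sequence of fewer than $q$ decoy indices and $F_\sigma$ depends only on the decoys listed in $\sigma$. Let $\tau_\sigma$ be a threshold given by Lemma 6.4 for $F_\sigma$.

A direct union bound over $\sigma$ involves at most $qM^q$ sequences. For a fixed $\sigma$, condition on the decoys it lists. At least $M_0-q$ of the first $M_0$ decoys remain independent copies of $V$. The probability that none of them reaches $\tau_\sigma$ is at most
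$$
\exp\big(-\tfrac14(M_0-q)e^{-96H^4u}\big).
$$
To make the union bound effective, enlarge the constants to $M_0=\lceil e^{100H^4u}\rceil$ and $M=100M_0$; these are the values we use. The probability of $\mathcal I$ is still at least $0.99$, and $\log M\le101H^4u$. Put $z=H^4u\ge80$, so that $q\le e^z$. Then
$$
\tfrac14(M_0-q)e^{-96z}\ge\tfrac18e^{4z}\ge103\,ze^z\ge\log\big(200qM^q\big).
$$
Thus, with probability at least $0.995$, every query in the run on $\Pi_0$ has a decoy among the first $M_0$ that reaches its threshold.

These queries are independent of $V^\star$. By Lemma 6.4 and a union bound, with probability at least $1-qe^{-u}=0.995$, the table $V^\star$ exceeds none of their thresholds.

Suppose both events and $\mathcal I$ occur. For each query, some decoy precedes $V^\star$ and scores at least as well. Inserting $V^\star$ therefore does not change the first maximizer. By induction on the calls, the two runs coincide. ∎

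For any policy $\pi$, let $P_x^\pi$ be the law of its response to prompt $x$. Since the prompt is uniform,
$$
\mathrm{err}(\pi)=\frac1N\sum_xd^2\big(P_x^\pi,P_x^{\pi^\star}\big). \tag{9}
$$
In both proofs below we fix $H,K,n,q,M$ and let $N$ grow. The notation $o(1)$ refers to this limit.

### 6.5 Proof of Theorem 4.3

**Construction.** Let $\epsilon=H^{-1/K}\in[1/H,1/2]$. The expert is a uniformly random table $U\in\{\pm1\}^{N\times H}$. Each decoy is obtained from $U$ by flipping every entry independently with probability $\epsilon$. The table $V^\star$ is obtained by flipping every *row* independently with probability $\epsilon$.

Form $\Pi$ as in Lemma 6.5. By (9), $\mathrm{opt}$ is at most the fraction of flipped rows, so $\mathrm{opt}\le2\epsilon$ with probability $1-o(1)$.

**The learner sees only decoys.** Conditional on $U$, the data, and the learner's coins, the hypotheses of Lemma 6.5 hold. With probability at least $0.98$, the output is therefore a fixed function of the data, the coins, and at most $2K$ decoys.

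**Few decoys do not determine the expert.** Fix a tuple of at most $2K$ decoy indices, and let $\hat\pi$ be the output formed from it. Extend its indices to a set of exactly $2K$ distinct decoys. Call an entry *tied* if exactly $K$ of these decoys equal $+1$ there. Entries are tied independently, each with probability
$$
\binom{2K}K\epsilon^K(1-\epsilon)^K\ge\big(2\epsilon(1-\epsilon)\big)^K\ge\epsilon^K=\frac1H.
$$
Call a prompt *ambiguous* if it is absent from the data and its row contains a tied entry. Since $1-(1-1/H)^H>0.63$, at least $0.6N$ prompts are ambiguous with probability $1-o(1)$.

Condition on the data, the coins, and these $2K$ decoys. The policy $\hat\pi$ is now fixed, and the rows of $U$ at unseen prompts are independent. At a tied entry, $U$ is a uniform sign. So for an ambiguous prompt $x$, each possible value of the row $U_x$ has probability at most $1/2$. By Jensen's inequality,
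$$
\mathbb E\,d^2\big(P_x^{\hat\pi},P_x^{\pi^\star}\big)=1-\mathbb E\sqrt{P_x^{\hat\pi}(U_x)}\ge1-2^{-1/2}>0.29.
$$
Since $0.6\cdot0.29>0.17$, Hoeffding's inequality and (9) give $\mathrm{err}(\hat\pi)\ge1/10$ with probability $1-o(1)$. There are at most $(M+1)^{2K}$ tuples, a number independent of $N$, so this holds for all tuples simultaneously.

For large $N$, the events $\mathrm{opt}\le2\epsilon$ and $\mathrm{err}(\hat\pi)\ge1/10$ hold together with probability at least $0.9$. Averaging over the construction yields a fixed instance with the stated properties. ∎

### 6.6 Proof of Theorem 4.4

**Construction.** Let $\epsilon=1/(2H+1)$. Generate the rows of $V^\star$ and of the expert table $U$ independently across prompts, as follows.

- For each of the $2H$ pairs $(h,b)\in[H]\times\{\pm1\}$, with probability $\epsilon$ the row has *type $(h,b)$*. In this case $V_x^\star=U_x=be_h/2$, where $e_h$ is the $h$-th basis vector.
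- With the remaining probability $\epsilon$, the row is *exceptional*. In this case $V_x^\star=z/2$ and $U_x=-z$ for a uniform $z\in\{\pm1\}^H$.

The decoys are independent of $(U,V^\star)$. Their entries are i.i.d. with law
$$
\mu(1/2)=\mu(-1/2)=3\epsilon/2,\qquad\mu(0)=1-3\epsilon.
$$
All three masses are at least $1/(2H)$. Form $\Pi$ as in Lemma 6.5. Every policy in $\Pi$ has probabilities in $[1/4,3/4]$. Since $V^\star$ agrees with the expert outside the exceptional rows, $\mathrm{opt}\le1/H$ with probability $1-o(1)$.

**The token-level evidence cancels.** The expert ignores previous actions. So in an offline or online episode, the feedback is a uniform prompt $x$ and a response $y\sim P_x^{\pi^\star}$. We may give the learner all $n$ such pairs in advance. Their prompts are distinct with probability $1-o(1)$.

For one prompt and its response,
$$
\Pr(\text{type }(h,b),\,y)=\epsilon2^{-H}(1+by_h/2),\qquad\Pr(\text{exceptional},\,y)=\epsilon2^{-H},
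$$
and in the exceptional case $V_x^\star=-y/2$. These probabilities sum to $2^{-H}$, so $y$ is uniform. Therefore
$$
\Pr(V_{x,h}^\star=y_h/2\mid y)=\frac{3\epsilon}2,\qquad\Pr(V_{x,h}^\star=-y_h/2\mid y)=\frac\epsilon2+\epsilon=\frac{3\epsilon}2.
$$
Thus every entry of $V_x^\star$ has law $\mu$ given $y$. Averaging over $y$ shows that the same holds at unseen prompts.

Conditional on any dataset with distinct prompts, the rows of $V^\star$ remain independent. So $V^\star$ is matched with the decoys, and Lemma 6.5 applies after we also fix the learner's coins. With probability at least $0.98-o(1)$, the output equals the policy $\hat\pi_0$ that the learner produces on $\Pi_0$.

**The output has constant error.** Condition on the data, the coins, and all decoys. Then $\hat\pi_0$ is fixed, while the expert rows at unseen prompts are independent and have their original law. Let $P_{h,b}$ be the expert's response law for type $(h,b)$. For any distribution $Q$, the triangle inequality gives
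$$
d^2(Q,P_{h,+1})+d^2(Q,P_{h,-1})\ge\tfrac12d^2(P_{h,+1},P_{h,-1})=\tfrac12\Big(1-\tfrac{\sqrt3}2\Big)>0.066.
$$
Since $H\epsilon\ge2/5$, the expected error at each unseen prompt exceeds $0.066\,H\epsilon>0.026$. By Hoeffding's inequality and (9), $\mathrm{err}(\hat\pi_0)\ge1/50$ with probability $1-o(1)$.

Taking $N$ large and averaging over the construction proves the theorem. ∎

## 7 Conclusion

Next-token optimization can imitate a misspecified expert with a constant approximation factor, provided that the learner observes the expert's probabilities and combines logarithmically many policies. In the token oracle model, the optimal factor is $\Theta(H^{1/K})$ for ensembles of size $2K-1$, while sampled actions alone force a factor $\Omega(H)$.

Two limitations remain. The clipped losses are nonconvex, so the oracle may be expensive for classes with shared parameters, and we do not claim a polynomial-time algorithm for autoregressive linear models. Also, Theorem 4.4 does not cover explicitly listed product classes. We leave open whether these admit a constant factor in polynomial time from the sampled actions of a stochastic expert.
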